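# When Is Federated Line Search Painless? Exact Stability Thresholds for Line Search and Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Line search on the clients is meant to free federated learning from step-size tuning. We determine when it does so for FedSLS and its extrapolated variant FedExpSLS, on smooth convex losses with a common minimizer. Let $c$ be the Armijo constant and $K$ the number of local steps.

With plain averaging or with extrapolation, the methods converge for every cap on the local step size **if and only if $c\ge1/2$**. For $c>1/2$ the rates do not deteriorate with the cap or with $K$. For every $c<1/2$ the methods can fail on an open set of initial points, even with strongly convex clients, exact gradients and full participation.

We also find the exact threshold for the server learning rate. It equals $1+(2c-1)/K$ for $c\ge1/2$. With exact gradients it changes sign at
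$$c_K=\tfrac12-\tfrac{\ln2}{4K}+O(K^{-2}\log K),$$
and $c_K>0.43$ for all $K\ge2$. Below $c_K$, two clients with the same unique minimizer can attract the server to a different point, and lowering its learning rate does not help. For mini-batches, the characterization extends to every deterministic line search.

## 1 Introduction

**Federated line search.** Suppose $N$ clients jointly minimize $f=\frac1N\sum_i f_i$. In each round some of them take $K$ local gradient steps, and a server moves along their average update with learning rate $\eta_g$. Geetika, Tyagi and Chatterjee (2024) proposed FedSLS, in which an Armijo search with constant $c$ and cap $\eta_{\max}$ chooses each local step. Their FedExpSLS also chooses $\eta_g$ automatically, by the extrapolation rule of Jhunjhunwala et al. (2023). They asked whether line search on the clients alone gives deterministic rates despite data sampling, partial participation and heterogeneity.

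**The tuning that remains.** Their convex guarantees for FedSLS require $\eta_{\max}<(2c-\eta_g)/(KL)$, where $L$ is the smoothness constant. The user must therefore still know $L$. Under this cap, once $K\ge c/(1-c)$, a search on an $L$-smooth loss always accepts its first trial. For $\eta_g=1$ the condition also excludes $c\le1/2$, although their experiments favor smaller values of $c$ and Vaswani et al. (2019) use $c=0.1$ in practice.

We ask which of these restrictions are real. Call a parameter setting *painless* if it converges on every smooth convex interpolating problem, with no relation between $\eta_{\max}$ and $L$. Our results are as follows.

1. **A sharp threshold at $c=1/2$.** FedSLS with $\eta_g=1$ and FedExpSLS are painless exactly when $c\ge1/2$. Below the threshold they can fail under every participation pattern with large enough cohorts (Theorems 1, 2 and 4).
2. **The exact range of server learning rates.** With exact gradients, FedSLS is painless below an explicit value $\eta^*(c,K)$ and is not painless above it. This value is negative for $c<c_K$. For example, $c_2\approx0.430$ and $c_{20}>0.49$ (Theorem 3).
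3. **The exact cap for small $c$.** With plain averaging or extrapolation and $c<1/2$, convergence is guaranteed exactly when $\eta_{\max}L<\max\{2,1/(1-2c)\}$. For $c\le1/4$ this is the range of SGD without any line search (Theorem 4).
4. **All line searches.** With mini-batches, a single number determines the stability region of any deterministic line search. Exact search and the usual Wolfe and Goldstein settings lie on the unstable side (Theorem 5).

A toy example shows the mechanism. Let
$$f_1(u,v)=\frac{(7u+v)_+^2}{25}+\frac{(-4u-v)_+^2}{240},\qquad f_2(u,v)=f_1(-u,v).\tag{1}$$
The only common minimizer is the origin. Take $c=0.1$, $\eta_{\max}=8$, step halving and any $K\ge2$, and start at $(0,25)$. Each client reaches zero loss in every round, yet the global model diverges geometrically for every $\eta_g>0$. Section 5 gives the computation.

## 2 Related Work

**Stochastic line search.** Vaswani et al. (2019) analyze the Armijo rule under interpolation, with $c=1/2$ for strongly convex and $c>1/2$ for convex objectives. Loizou et al. (2021) need a similar restriction for the Polyak step. Subramaniam et al. (2022) allow small $c$ by rescaling the accepted step, which corresponds to our condition $\eta_g<2c$ at $K=1$.

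**Adaptive clients and servers.** The guarantees of Mukherjee et al. (2024) for local Polyak steps shrink the steps as $K$ grows. FedExP (Jhunjhunwala et al., 2023) uses a client rate tuned to $L$. FedExProx (Li et al., 2024; Anyszka et al., 2024) uses proximal solves. Qin et al. (2022) obtain a $K$-fold speedup under interpolation with a tuned step, and Novoselov et al. (2026) study the minimax complexity of this regime.

Adaptive local steps are known to introduce bias when the losses have different minimizers (Wang et al., 2021; Orvieto et al., 2022). The failures below occur when all the minimizers coincide. We know of no earlier exact stability region for local line search.

**Techniques.** The positive results for $c\ge1/2$ use the classical calculus of Fejér monotone maps (Elsner et al., 1992; Cegielski, 2012). Our contribution is mainly the converse results and the analysis below $1/2$.

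At $c=1/2$, the chains of Definition 2 are the self-contracted sequences studied by Böhm and Daniilidis (2022). Lemma 2 is a discrete relative of the realization of self-contracted curves as gradient flows (Durand-Cartagena and Lemenant, 2019). Building a convex function around a prescribed orbit follows Bolte and Pauwels (2022) and Goujaud et al. (2023).

## 3 Algorithm and Assumptions

Fix $c,\beta\in(0,1)$ and $\eta_{\max}>0$. An **Armijo step** on a loss $h$ from a point $u$, with $g=\nabla h(u)$, moves to $u-\eta g$. Here $\eta$ is the largest element of $\{\eta_{\max}\beta^j:j\ge0\}$ such that
$$h(u-\eta g)\le h(u)-c\eta\|g\|^2 .$$
On an $L$-smooth loss, $\eta\ge\eta_{\min}:=\min\{\eta_{\max},2\beta(1-c)/L\}$.

**Algorithm (FedSLS and FedExpSLS).** In round $t$:

1. The server sends $w_t$ to a nonempty cohort $\mathcal S_t$.
2. Each client $i\in\mathcal S_t$ takes $K$ Armijo steps from $w^i_{t,0}=w_t$, the $k$-th on a batch loss $f_i(\cdot,\xi^i_{t,k})$. It returns $\Delta^i_t=w_t-w^i_{t,K}$.
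3. The server forms the average $\Delta_t$ and sets $w_{t+1}=w_t-\eta_{g_t}\Delta_t$.

FedSLS uses a constant $\eta_{g_t}=\eta_g>0$. FedExpSLS uses, with a constant $\epsilon_0>0$,
$$\eta_{g_t}=\max\Big\{1,\ \frac{\sum_{i\in\mathcal S_t}\|\Delta_t^i\|^2}{2|\mathcal S_t|(\|\Delta_t\|^2+\epsilon_0)}\Big\}.$$
To treat both together, put $\lambda=\eta_g$ for FedSLS and $\lambda=1$ for FedExpSLS.

**Assumption 1 (Smoothness and convexity).** Each $f_i$ is the average of finitely many convex, $L$-smooth batch losses.

**Assumption 2 (Interpolation).** Some $w^*$ minimizes every batch loss of every client.

In the **full-batch** case every step uses $f_i$ itself. Assumption 2 is then the client-wise interpolation of Geetika et al. Their assumption of accurate function estimates holds automatically.

A *schedule* specifies the cohorts and the batches. It is *fair* if it uses every batch loss infinitely often. Uniform sampling is almost surely fair.

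**Definition 1.** A method with given parameters is **painless** if $w_t$ converges to a minimizer of $f$ for every instance satisfying Assumptions 1 and 2, every $L$, every initial point and every fair schedule. It is **painless for full batches** if this holds for all full-batch instances.

## 4 Convergence Results

### 4.1 The paths that Armijo search can follow

For a step $u\to v$ and a point $w$, define the *slack*
$$s(u,v;w)=\langle u-v,\,u-w\rangle-c\|u-v\|^2 .$$

**Lemma 1.** If $u\to v$ is an Armijo step on a convex $h$, then $s(u,v;w)\ge0$ whenever $h(w)\le h(v)$.

*Proof.* We have $\langle g,u-w\rangle\ge h(u)-h(w)\ge h(u)-h(v)\ge c\eta\|g\|^2$. Multiply by $\eta$. ∎

Thus the minimizer and all later iterates on the same loss have nonnegative slack. Up to strictness, there is no other constraint, even for strongly convex losses.

**Lemma 2 (Realization).** For each $\sigma>0$ there is $r=r(c,\beta,\sigma)\in(0,\min\{1/2,\sigma/24\})$ with the following property. Let $u_1,v_1,\dots,u_m,v_m$ have norm at most $2$, and suppose that for all $j$
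$$s(u_j,v_j;p)\ge\sigma\qquad\text{for every }p\in\{0,v_j\}\cup\{u_l,v_l:l>j\}.$$
Then for every $\eta_{\max}$ there is a smooth, strongly convex function, minimized at $0$, on which the Armijo step from any point of the ball $B(u_j,r)$ lands exactly at $v_j$.

The proof is in Appendix B. It will matter that $r$ does not depend on $m$.

**Definition 2.** A **$c$-chain** is a sequence $z_0,\dots,z_K$ in a Euclidean space with $s(z_{k-1},z_k;z_j)\ge0$ for all $1\le k\le j\le K$. Set
$$\eta^*(c,K)=\min_{\text{nonconstant }c\text{-chains}}\left\{1+(2c-1)\frac{\sum_k\|z_{k-1}-z_k\|^2}{\|z_0-z_K\|^2}\right\}.\tag{2}$$

If $z_0=z_K$, the constraints with $j=K$ force $z_1=z_0$, then $z_2=z_1$, and so on. Hence the denominator is positive, and the minimum exists by normalization and compactness. In terms of the Gram matrix of the steps, (2) is a semidefinite program of order $K$. Cauchy–Schwarz, with equality for equally spaced collinear points, gives
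$$\eta^*(c,K)=1+\frac{2c-1}{K}\qquad\text{if }c\ge\tfrac12\text{ or }K=1.$$

### 4.2 The threshold $c=1/2$

**Theorem 1 (Convergence for every cap).** Let Assumptions 1 and 2 hold, and suppose that either

- (a) $c>1/2$ and $\lambda<1+(2c-1)/K$, or
- (b) the batches are full and $\lambda<\eta^*(c,K)$.

Then $w_t$ converges to a minimizer under every fair schedule.

Moreover, there is $\theta>0$, depending only on $(c,K,\lambda)$, such that the following hold when cohorts of a fixed size and batches are sampled independently and uniformly. Put $R=\|w_0-w^*\|$ and $\bar w_T=\frac1T\sum_{t<T}w_t$. Then
$$\mathbb E f(\bar w_T)-f(w^*)\le\frac{R^2}{\lambda\theta\eta_{\min}T}.$$
If $f$ is $\mu$-strongly convex, then
$$\mathbb E\|w_T-w^*\|^2\le(1-\lambda\theta\eta_{\min}\mu/2)^TR^2 .$$

In case (a) with $\lambda\le1$, one can take $\theta=2-1/c$. If in addition $\lambda=1$ and every $f_i$ is $\mu$-strongly convex, the exponent $T$ improves to $KT$.

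The proof is in Appendix A. The next result shows that the range in (a) is sharp, even without gradient noise or client sampling.

**Theorem 2 (Failure under every large cohort).** Let $c\in(0,1)$, $K\ge1$ and
$$1+(2c-1)/K<\lambda<2 .$$
There is $S_0$ such that the following holds for every $N\ge S_0$ and every $\eta_{\max}$. There exist $N$ smooth, strongly convex clients on $\mathbb R^N$, all minimized at $0$, and a nonempty open set $U\subset\{\|w\|\ge1/2\}$ that the full-batch method never leaves, provided all cohorts have size at least $S_0$.

In particular, this applies to FedSLS with $\eta_g=1$ and to FedExpSLS for every $c<1/2$.

The proof is in Appendix C. The construction resembles a voting cycle. In each round all but a bounded number of clients propose the same model, but the dissenting clients change from round to round.

### 4.3 Can the server learning rate restore convergence?

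**Theorem 3 (Exact server threshold).** Consider full-batch FedSLS.

1. It is painless for full batches if $\eta_g<\eta^*(c,K)$.
2. If $\eta_g>\eta^*(c,K)$, there are two smooth, strongly convex clients with a common minimizer for which alternating participation has a non-optimal cycle of period two. The cycle is attracting when $\eta_g<2$.
3. If $\eta^*(c,K)<0$, there are two such clients and a point $\hat w\ne w^*$ for which full participation gives $\Delta_t=w_t-\hat w$ whenever $w_t$ is near $\hat w$. Thus $\hat w$ is a fixed point for every server learning rate, and it is attracting for all $\eta_g\in(0,2)$.
4. There are constants $0=c_1\le c_2\le\dots<1/2$ such that $\eta^*(c,K)$ is negative for $c<c_K$ and positive for $c>c_K$. Here $c_2\approx0.4302$ is the real root of $c^3-2c^2+3c-1$, and
$$c_K=\frac12-\frac{\ln2}{4K}+O\Big(\frac{\log K}{K^2}\Big),\qquad \lim_{K\to\infty}\eta^*\Big(\frac12-\frac aK,\,K\Big)=2-e^{4a}\quad(a\ge0).$$

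Part 1 is Theorem 1(b). Parts 2 and 3 are proved in Appendix C, and part 4 in Appendix D.

With one local step, any $c$ can be made safe by taking $\eta_g<2c$. A second local step removes this option for all $c<0.43$.

### 4.4 Bounded caps and other line searches

**Theorem 4 (Exact cap).** Fix $L$ and $K$, and let $\lambda=1$. The method converges on all instances satisfying Assumptions 1 and 2, under all fair schedules, if and only if
$$c\ge\tfrac12\qquad\text{or}\qquad\eta_{\max}L<\max\Big\{2,\frac1{1-2c}\Big\}.$$
Otherwise it fails for one client with two batch losses on $\mathbb R$, under every order of the batches. If all batch losses are quadratic, it converges for every $c$ and $\eta_{\max}$.

The case of one client is the stochastic Armijo method of Vaswani et al. The last sentence shows that interpolating least-squares examples cannot reveal the instability.

To go beyond Armijo, call a function $\varphi:[0,\infty)\to\mathbb R$ a *profile* if it is convex, smooth and bounded below, with $\varphi'(0)<0$. A **line search** is any map that assigns a step $\eta(\varphi)>0$ to each profile. It is applied to $\varphi(\eta)=h(u-\eta\nabla h(u))$, and no move is made at a zero gradient. Its **depth** is
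$$\gamma=\inf_\varphi\frac{\varphi(0)-\inf\varphi}{\eta(\varphi)\,|\varphi'(0)|}.$$

**Theorem 5 (Every line search).** Replace the Armijo step by a line search of depth $\gamma$.

1. Suppose $\lambda<1+(2\gamma-1)/K$, and either $\gamma>1/2$ or $K=1$. If the steps on $L$-smooth losses are at least some $\eta_{\min}(L)>0$, the method is painless. The two displayed rates of Theorem 1 hold, with $\theta$ depending only on $(\gamma,K,\lambda)$.
2. If $\lambda>1+(2\gamma-1)/K$, or if $\gamma<1/2$ and $K\ge2$, the method is not painless, already in the plane.

Both theorems are proved in Appendix E.

Armijo, Wolfe and Goldstein searches that accept a fixed first trial when it passes their tests have depth equal to their sufficient-decrease constant. To see this, use a profile that drops just enough before the first trial and is flat afterwards. Exact minimization on $[0,\eta_{\max}]$ has depth $0$, as a small steep drop followed by a long gentle slope shows.

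## 5 A Numerical Example

Consider (1) with $c=0.1$, $\beta=1/2$ and $\eta_{\max}=8$. Client 1 follows this path.

| Point | $f_1$ | Gradient | Accepted $\eta$ | Required decrease |
|---|---|---|---|---|
| $(0,25)$ | $25$ | $(14,2)$ | $1$ | $20$ |
| $(-14,23)$ | $4.5375$ | $(-1.1,-0.275)$ | $8$ | $1.0285$ |
| $(-5.2,25.2)$ | $0$ | $(0,0)$ | no move | |

In the first row, any $\eta\ge2$ would require a decrease of at least $40$, so it is rejected. Client 2 follows the mirror path, and the average endpoint is $(0,25.2)$.

All the tests are strict and homogeneous. On a narrow cone around the positive $v$-axis, the average endpoint is therefore a linear function of the starting point. Multiplying the two step matrices and averaging with the mirror image gives $(0.344u,\,1.008v)$. One round of FedSLS is
$$(u,v)\mapsto\big((1-0.656\eta_g)u,\ (1+0.008\eta_g)v\big).$$
The whole cone diverges for $0<\eta_g\le3$. The axis diverges for every $\eta_g>0$, and also under FedExpSLS.

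## 6 Conclusion and Discussion

For convex interpolating problems, line search on the clients does remove the need to know $L$, for any number of local steps and with or without extrapolation. With plain averaging or extrapolation, the condition is exactly $c\ge1/2$. Lowering the server rate recovers only a window of width about $0.17/K$ below this value. With several mini-batch steps in arbitrary order, it recovers nothing.

These are worst-case statements, and the instances from Lemma 2 can be very ill-conditioned. We have not settled the general boundary case $\eta_g=\eta^*$. For $c_K<c<1/2$ and $K\ge2$, our threshold is exact over all schedules. If only full participation is allowed, we know only that it lies between $\eta^*$ and $1+(2c-1)/K$.

## References

- W. Anyszka, K. Gruntkowska, A. Tyurin, P. Richtárik (2024). Tighter performance theory of FedExProx. arXiv:2410.15368.
- D. Azagra, C. Mudarra (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*
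- A. Böhm, A. Daniilidis (2022). Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.*
- J. Bolte, E. Pauwels (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.*
- A. Cegielski (2012). *Iterative Methods for Fixed Point Problems in Hilbert Spaces.* Springer.
- E. Durand-Cartagena, A. Lemenant (2019). Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.*
- L. Elsner, I. Koltracht, M. Neumann (1992). Convergence of sequential and asynchronous nonlinear paracontractions. *Numer. Math.*
- Geetika, S. Tyagi, B. Chatterjee (2024). Painless federated learning: An interplay of line-search and extrapolation. arXiv:2408.17145.
- B. Goujaud, A. Taylor, A. Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv preprint.
- D. Jhunjhunwala, S. Wang, G. Joshi (2023). FedExP: Speeding up federated averaging via extrapolation. *ICLR.*
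- H. Li, K. Acharya, P. Richtárik (2024). The power of extrapolation in federated learning. *NeurIPS.*
- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. *AISTATS.*
- S. Mukherjee, N. Loizou, S. Stich (2024). Locally adaptive federated learning. *TMLR.*
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov (2026). The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
- A. Orvieto, S. Lacoste-Julien, N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS.*
- T. Qin, S. R. Etesami, C. Uribe (2022). Faster convergence of local SGD for over-parameterized models. arXiv preprint.
- A. Subramaniam, A. Magesh, V. Veeravalli (2022). Adaptive step-size methods for compressed SGD. arXiv preprint.
- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien (2019). Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS.*
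- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi (2021). Local adaptivity in federated learning: Convergence and consistency. arXiv preprint.

# Appendix

## A Proof of Theorem 1

For a local path $z_0,\dots,z_K$, write
$$\delta_k=z_{k-1}-z_k,\qquad \Delta=\sum_k\delta_k,\qquad D=\sum_k\|\delta_k\|^2.$$
Let $h_k$ and $\eta_k$ be the loss and step size used in step $k$. We write $\operatorname{avg}$ for the average over the cohort.

**Lemma 3.** Suppose that, for some $\gamma,m>0$, every local path satisfies
$$\langle\delta_k,z_{k-1}-w^*\rangle\ge\gamma\|\delta_k\|^2\ \text{ for all }k,\qquad (2\gamma-1)D+(1-\lambda)\|\Delta\|^2\ge mD.\tag{3}$$
Then, with $\theta=\min\{2,m/\gamma\}$,
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\lambda\theta\operatorname{avg}\sum_k\eta_k\big(h_k(z_{k-1})-h_k(w^*)\big).\tag{4}$$

*Proof.* Both server rules satisfy $\eta_{g_t}\ge\lambda$ and $\eta_{g_t}\|\Delta_t\|^2\le\lambda\operatorname{avg}\|\Delta\|^2$. The latter follows from Jensen's inequality and, for FedExpSLS, from the formula for its rate. Hence
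$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\eta_{g_t}\operatorname{avg}\big(2\langle\Delta,w_t-w^*\rangle-\lambda\|\Delta\|^2\big).\tag{5}$$

Put $G=\sum_k\langle\delta_k,z_{k-1}-w^*\rangle$, so that $G\ge\gamma D$. Since $w_t=z_{k-1}+\sum_{l<k}\delta_l$,
$$2\langle\Delta,w_t-w^*\rangle=2G+\|\Delta\|^2-D.$$
The quantity averaged in (5) therefore equals
$$2(G-\gamma D)+(2\gamma-1)D+(1-\lambda)\|\Delta\|^2\ \ge\ 2(G-\gamma D)+mD\ \ge\ \theta G .$$
Finally, convexity gives $G\ge\sum_k\eta_k(h_k(z_{k-1})-h_k(w^*))$. ∎

Since $\|\Delta\|^2\le KD$, the second condition in (3) holds with
$$m=2\gamma-1-K(\lambda-1)_+,\qquad\text{and also with }m=2\gamma-\lambda\text{ if }K=1,\tag{6}$$
whenever these numbers are positive.

**Verifying (3).** Lemma 1 gives the first condition with $\gamma=c$. In case (a), use (6). For $\lambda\le1$ this gives $\theta=2-1/c$.

In case (b), the loss decreases along each local path, so Lemma 1 shows that the path is a $c$-chain. For a nonconstant chain,
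$$(2c-1)D+(1-\lambda)\|\Delta\|^2\ge(\eta^*-\lambda)\|\Delta\|^2>0.$$
Let $m$ be the minimum of the left side over the compact set of chains in $\mathbb R^K$ with $z_0=0$ and $D=1$.

**Rates.** Keep only the term $k=1$ of the average in (4). Its conditional expectation is at least $\eta_{\min}(f(w_t)-f(w^*))$. Telescoping and Jensen's inequality give the first rate. The bound $f(w)-f(w^*)\ge\frac\mu2\|w-w^*\|^2$ gives the second.

For the last claim, let $c>1/2$ and $\lambda=1$. Each local step satisfies
$$\|z_k-w^*\|^2\le\|z_{k-1}-w^*\|^2-\theta\eta_{\min}\big(h_k(z_{k-1})-h_k(w^*)\big).$$
If $f_i$ is $\mu$-strongly convex, the step contracts the expected squared distance by the factor $1-\theta\eta_{\min}\mu/2$. The quantity averaged in (5) is now $\|w_t-w^*\|^2-\|z_K-w^*\|^2\ge0$. Since $\eta_{g_t}\ge1$, we get $\|w_{t+1}-w^*\|^2\le\operatorname{avg}\|z_K-w^*\|^2$, and the claim follows.

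**Fair schedules.** By (4), the iterates are bounded and the gaps $h_k(z_{k-1})-h_k(w^*)$ tend to zero. Let $w_{t_n}\to\bar w$, and let $I$ be the set of batch losses minimized by $\bar w$.

Suppose $I$ omits some loss. Let $t'_n\ge t_n$ be the first round from $t_n$ on that uses a loss outside $I$. In the intervening rounds, (4) holds with $\bar w$ in place of $w^*$. Hence $w_{t'_n}\to\bar w$.

A step from $u$ on a loss in $I$ has length at most $\|u-\bar w\|/\gamma$. So in round $t'_n$, the point at which a client first uses a loss outside $I$ also tends to $\bar w$. There are finitely many such losses, and each has a positive gap at $\bar w$. This contradicts the vanishing of the gaps.

Thus $\bar w$ minimizes every loss. Applying (4) with $\bar w$ gives $w_t\to\bar w$. ∎

## B Proof of Lemma 2

Put $\delta_j=u_j-v_j$. The hypothesis with $p=v_j$ gives $\sigma\le\|\delta_j\|^2\le16$. Choose $c'\in(c,c/\beta)$ with $16(c'-c)\le\sigma/4$. Then choose $r<\min\{1/2,\sigma/24\}$ so small that
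$$10r<c'\sigma,\qquad 21r<(c'-c)\sigma,\qquad (10+9/\beta)r<(c/\beta-c')\sigma.\tag{7}$$

**The pieces.** Let $P(x)=\|x\|^2/2$ for $\|x\|\le2r$, and $P(x)=2r\|x\|-2r^2$ otherwise. This function is convex and Lipschitz, with $P(x)\le2r\|x\|$. Define
$$p_j(w)=c'\|\delta_j\|^2+\langle\delta_j,w-u_j\rangle+P(w-u_j).$$
These functions have two properties.

- Within distance $2r$ of $0$, of $v_j$, or of any $u_l,v_l$ with $l>j$, we have $p_j\le-\sigma+\sigma/4+18r<0$.
- Within distance $2r$ of $u_j$, we have $\big|p_j-c'\|\delta_j\|^2\big|\le9r$ and $\nabla p_j(w)=w-v_j$.

**Separating the scales.** Set $\eta_m=\eta_{\max}$. For $j=m-1,\dots,1$, choose $\eta_j$ on the backtracking grid so small that $p_l/\eta_l\le r/\eta_j$ on $\{\|w\|\le3\}$ for all $l>j$. For $0\le\mu\le1/\eta_{\max}$, put
$$q_0(w)=\frac\mu2\|w\|^2,\qquad q_j(w)=\frac{p_j(w)}{\eta_j}+\mu\Big(\frac{\|w-u_j\|^2}2-P(w-u_j)\Big),\qquad F=\max_{0\le j\le m}q_j .$$
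For $\mu=0$, the two properties and (7) give the following.

- The piece $q_j$ strictly exceeds all others within distance $2r$ of $u_j$.
- The piece $q_0$ strictly exceeds all others within distance $2r$ of $0$.
- $\eta_jF(v_j)\le r$.

Fix $\mu>0$ small enough that the first two statements persist and $\eta_jF(v_j)<2r$. Each $q_j-\frac\mu2\|w\|^2$ is convex and Lipschitz, so $F-\frac\mu2\|w\|^2$ is too.

**Smoothing.** Let $h$ be the convolution of $F$ with a smooth symmetric probability density supported in a ball of radius less than $r$. Then $h$ is nonnegative, $\mu$-strongly convex, and has a Lipschitz gradient.

Convolution changes a quadratic only by a constant. Hence $h$ is minimized at $0$, and $\nabla h(w)=(w-v_j)/\eta_j$ on $B(u_j,r)$. If the support is small enough, then for $w\in B(u_j,r)$,
$$\big|\eta_jh(w)-c'\|\delta_j\|^2\big|\le10r,\qquad \eta_jh(v_j)\le2r,\qquad \big|\|w-v_j\|^2-\|\delta_j\|^2\big|\le9r .$$

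**The search.** From such a point $w$, the trial $\eta_j$ lands at $v_j$. It is accepted, because by (7)
$$\eta_j\big(h(w)-h(v_j)\big)\ge c'\|\delta_j\|^2-12r\ge c\|w-v_j\|^2 .$$
Every larger trial requires a decrease of at least $(c/\beta)\|w-v_j\|^2/\eta_j$. By (7), this exceeds $h(w)$. Since $h\ge0$, all larger trials are rejected. ∎

## C Proofs of Theorem 2 and Theorem 3, Parts 2 and 3

The next lemma places a given path far from the origin and tilts its steps, so that the origin can serve as the minimizer. Let $J(x,y)=(-x,y)$ on $\mathbb R^n\times\mathbb R$.

**Lemma 4 (Lifting).** Let $\delta_1,\dots,\delta_K\in\mathbb R^n$ be nonzero, with sum $\Delta$ and with $D=\sum_k\|\delta_k\|^2$. Suppose the real numbers $\lambda,\gamma$ satisfy
$$(1-\lambda)\|\Delta\|^2+(2\gamma-1)D<0 .$$
Then for all large $H$ there are $z_0,\dots,z_K\in\mathbb R^n\times\mathbb R$ with the following properties.

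1. $\|z_{k-1}-z_k\|=\|\delta_k\|$, and $z_{k-1}-z_k\to(\delta_k,0)$ as $H\to\infty$.
2. For some $\Delta'$, we have $z_0-z_K=(\Delta',0)$ and $z_0=(\lambda\Delta'/2,H)$. In particular, $z_0-\lambda(z_0-z_K)=Jz_0$.
3. $\langle z_{k-1}-z_k,z_{k-1}\rangle-\gamma\|\delta_k\|^2$ has a finite positive limit as $H\to\infty$.

*Proof.* Put
$$e_k=\Big\langle\delta_k,\ \frac\lambda2\Delta-\sum_{l<k}\delta_l\Big\rangle-\gamma\|\delta_k\|^2 .$$
Then $2\sum_ke_k=-(1-\lambda)\|\Delta\|^2-(2\gamma-1)D>0$. Let $\bar e>0$ be the mean of the $e_k$, and put $\tau_k=\bar e-e_k$, so that $\sum_k\tau_k=0$.

Take the $k$-th step to be $(\alpha_k\delta_k,\tau_k/H)$, where $\alpha_k\to1$ is chosen to preserve its length. Define $z_0$ by property 2, with $\Delta'=\sum_k\alpha_k\delta_k$. The last coordinate of every $z_k$ is $H+O(1/H)$. The expression in property 3 therefore tends to $e_k+\tau_k=\bar e$. ∎

### C.1 Proof of Theorem 3, parts 2 and 3

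Let $\lambda>\eta^*(c,K)$, and take a chain attaining (2). Append a coordinate $\nu>0$ to each step. Each slack $s(z_{k-1},z_k;z_j)$ increases by $\nu^2(j-k+1-c)>0$. For small $\nu$, the hypothesis of Lemma 4 holds with $\gamma=c$.

For large $H$, every step of the lifted path has positive slack at all later points and at $0$. Rescale the path into the ball of radius $2$ and apply Lemma 2. We obtain a client $f_1$ whose $K$ steps send all of $B(z_0,r)$ to $z_K$. The client $f_2=f_1\circ J$ sends all of $B(Jz_0,r)$ to $Jz_K$.

For part 2, take $\lambda=\eta_g$. A round with client 1 maps $w\in B(z_0,r)$ to
$$Jz_0+(1-\eta_g)(w-z_0).$$
Client 2 acts symmetrically. This gives the cycle $z_0\leftrightarrow Jz_0$, which is attracting when $|1-\eta_g|<1$.

For part 3, take $\lambda=0$. Then $Jz_0=z_0$ and $(z_K+Jz_K)/2=z_0$. On $B(z_0,r)$, the average update is therefore $w-z_0$. Set $\hat w=z_0\ne0$. ∎

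### C.2 Proof of Theorem 2

**One round in the plane.** Apply Lemma 4 with $\delta_1=\dots=\delta_K=1\in\mathbb R$ and $\gamma=c$. Write $s_k(w)=s(z_{k-1},z_k;w)$. As $H\to\infty$, the slack $s_k(0)$ has a positive limit, and
$$s_k(z_j)\to j-k+1-c>0\quad(j\ge k),\qquad s_k(Jz_0)\to\lambda K-(k-1)-c>0 .$$

For large $H$, the steps have pairwise positive inner products. Together with $s_k(0)>0$, this gives $\langle z_{k-1}-z_k,z_0\rangle>0$ for each $k$. Fix a large $H$ and rescale so that $\|z_0\|=1$. Then
$$\|z_l\|\le\tfrac32,\qquad 0\le\langle z_l,z_0\rangle\le1,\qquad \rho:=\langle z_0,Jz_0\rangle\in(0,1).$$
Let $2\sigma>0$ be the smallest of the slacks above. Since $s_k$ is affine,
$$s_k(\alpha Jz_0)\ge2\sigma\qquad(0\le\alpha\le1).\tag{8}$$
Write $z_k=a_kz_0+b_kJz_0$. Then $(a_0,b_0)=(1,0)$ and $(a_K,b_K)=(1-1/\lambda,\,1/\lambda)$.

**A closed orbit.** Index the standard basis $\mathbf e_t$ of $\mathbb R^N$ modulo $N$. Let $x_t$ be the unit vector proportional to $\sum_{j=0}^{N-1}\rho^j\mathbf e_{t-j}$. Summing geometric series gives
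$$\langle x_t,x_{t+j}\rangle=\frac{\rho^j+\rho^{N-j}}{1+\rho^N}\qquad(0\le j\le N).$$
Put $u_{t,k}=a_kx_t+b_kx_{t+1}$. Then $u_{t,0}=x_t$ and $x_t-\lambda(x_t-u_{t,K})=x_{t+1}$.

Let $n_0$ be a constant, chosen below. Assign to client $i$ the steps
$$u_{t,k-1}\to u_{t,k},\qquad t=i,\dots,i+N-n_0-1,\quad k=1,\dots,K,$$
ordered first by $t$ and then by $k$. We check the hypothesis of Lemma 2 for this list.

First replace each inner product $\langle x_t,x_{t+j}\rangle$ that occurs by $\rho^j$. The slacks within one round, and the slacks at $0$, then equal the planar ones. For $t'>t$, the point $u_{t',l}$ has the same inner products with $x_t$ and $x_{t+1}$ as $\alpha x_{t+1}$ does, where
$$\alpha=\rho^{t'-t-1}(a_l+\rho b_l)=\rho^{t'-t-1}\langle z_l,z_0\rangle\in[0,1].$$
By (8), all the required slacks are then at least $2\sigma$.

The replacement changes each inner product by at most $\rho^{n_0}$, because $j\le N-n_0$. Each slack and each squared norm is a linear combination of at most $16$ such inner products, with coefficients bounded independently of $N$. So for some $n_0$ independent of $N$, the true slacks are at least $\sigma$ and the true norms are at most $2$. Lemma 2 now gives the clients, with a radius $r$ independent of $N$.

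**The trap.** Let $w\in B(x_t,r)$. All but at most $n_0$ clients end their local path at $u_{t,K}$.

By Lemma 1, every Armijo step from a point $u$ has length at most $\|u\|/c$. Hence every client's update has norm at most $C=4(1+1/c)^K$. A cohort of size $S$ therefore has average update $w-u_{t,K}+e$, with $\|e\|\le2Cn_0/S$. The next iterate of FedSLS is
$$x_{t+1}+(1-\lambda)(w-x_t)-\lambda e .$$
Since $|1-\lambda|<1$, this lies in $B(x_{t+1},r)$ for all $S\ge S_0$, where $S_0>n_0$ does not depend on $N$. Take $U=\bigcup_tB(x_t,r)$.

For FedExpSLS, both $\operatorname{avg}\|\Delta^i_t\|^2$ and $\|\Delta_t\|^2$ equal $\|w-u_{t,K}\|^2+O(n_0/S)$. The inequality $s(u_{t,0},u_{t,1};u_{t,K})\ge\sigma$ gives $\|w-u_{t,K}\|\ge\sigma/4-r>0$. After enlarging $S_0$, the extrapolated rate equals $1$ throughout $U$, and the same argument applies. ∎

## D Proof of Theorem 3, Part 4

Let $c\le1/2$ and $\varepsilon=1-2c$. Then $\eta^*=1-\varepsilon M$, where $M$ is the maximum of $D/\|\Delta\|^2$ over nonconstant $c$-chains.

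Lowering $c$ enlarges the set of chains, so $\eta^*$ is strictly increasing in $c$. Repeating the last point of a chain shows that $\eta^*$ is nonincreasing in $K$. This gives the thresholds $c_K$ and their order. Since $\eta^*(c,1)=2c$, we have $c_1=0$.

**Two steps.** Normalize $\|\Delta\|=1$. The chain condition $\langle\delta_1,\Delta\rangle\ge c\|\delta_1\|^2$ gives $\|\delta_1\|\le1/c$ and
$$\|\delta_2\|^2\le1+\varepsilon\|\delta_1\|^2\le(1-c)^2/c^2 .$$
Both bounds are attained by $\delta_1=\Delta/c$. Therefore
$$\eta^*(c,2)=\frac{2(c^3-2c^2+3c-1)}{c^2}.$$

**Many steps.** Put $q=(1-c)/c=(1+\varepsilon)/(1-\varepsilon)$ and $\Gamma=(1+\varepsilon)q^{K-1}$. We claim that
$$2-\Gamma\,(e\sqrt K)^{5\varepsilon}\ \le\ \eta^*(c,K)\ \le\ 2-\Gamma\qquad(0<\varepsilon\le1/5).\tag{9}$$

For the upper bound, take $z_K=0$ and orthogonal vectors $z_0,\dots,z_{K-1}$ with $\|z_k\|^2=q^k$. For $j>k$, the slack is $q^{k-1}-c(q^{k-1}+q^k)=0$, so this is a chain. Summing a geometric series gives $1+\varepsilon D=\Gamma$.

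For the lower bound, take any chain with $z_K=0$ and $\|z_0\|=1$. Put
$$d_k=\|z_{k-1}-z_k\|^2,\qquad r_k=1+\varepsilon(d_1+\dots+d_k).$$
We must bound $r_K$. The chain condition reads
$$\|z_k-z_j\|^2\le\|z_{k-1}-z_j\|^2+\varepsilon d_k\qquad(j\ge k).$$
With $j=K$, it gives $\|z_k\|^2\le r_k$. For $i<j$, summing it over $k=i+1,\dots,j-1$ gives
$$d_j\le\|z_i-z_j\|^2+r_{j-1}-r_i\le r_j+r_{j-1}-2\langle z_i,z_j\rangle .$$

Define $b_j$ by $d_j=r_j+r_{j-1}+2b_jr_j$. Let $y_j=z_j/\sqrt{r_j}$, so that $\|y_j\|\le1$. If $b_j>0$, then
$$\langle y_i,y_j\rangle\le-b_j\qquad\text{for all }i<j,$$
and in particular $b_j\le1$.

List the indices in $\{1,\dots,K-1\}$ with $b_j>0$ as $j_1<\dots<j_m$. For each $n\le m$,
$$0\le\|y_0+y_{j_1}+\dots+y_{j_n}\|^2\le n+1-2\sum_{l\le n}l\,b_{j_l}.$$
Summation by parts yields
$$\sum_lb_{j_l}\le\frac12\Big(1+\sum_{n\le m}\frac1n\Big)\le1+\frac12\ln K .$$

From $r_j-r_{j-1}=\varepsilon d_j$ and $\varepsilon\le1/5$, we get
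$$\frac{r_j}{r_{j-1}}=\frac{1+\varepsilon}{1-\varepsilon-2\varepsilon b_j}\le q\,e^{5\varepsilon(b_j)_+}.$$
Also $r_K=r_{K-1}+\varepsilon\|z_{K-1}\|^2\le(1+\varepsilon)r_{K-1}$. Multiplying these bounds gives $r_K\le\Gamma(e\sqrt K)^{5\varepsilon}$, which proves (9).

For fixed $K$, (9) shows that $\eta^*\to1$ as $c\uparrow1/2$. Hence $c_K<1/2$. For $c=1/2-a/K$ with $a$ bounded, we have $\ln\Gamma=4a+O(1/K)$. Then (9) gives, uniformly in $a$,
$$\eta^*=2-e^{4a}+O(\log K/K).$$
Both asymptotic formulas follow. Finally, $\Gamma>2$ is equivalent to $(1-c)^K>c^{K-1}$. This holds for $K=20$ in a neighborhood of $c=0.49$, so $c_{20}>0.49$. ∎

## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

Put $B=\eta_{\max}L$. Let $h$ be convex and $L$-smooth with minimizer $w^*$, and let $g=\nabla h(u)$. An Armijo step of size $\eta$ satisfies
$$\langle g,u-w^*\rangle\ge h(u)-h(w^*)+\frac{\|g\|^2}{2L},\qquad h(u)-h(w^*)\ge\max\Big\{c\eta,\frac1{2L}\Big\}\|g\|^2 .$$
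The first condition in (3) therefore holds with
$$\gamma=\max\{1/B,\ c+1/(2B)\}.$$
This exceeds $1/2$ exactly in the stated range. There, (6) and the argument of Appendix A give convergence.

For a quadratic with Hessian $A$, the Armijo test gives $\eta\,g^\top Ag\le2(1-c)\|g\|^2$. Cauchy–Schwarz gives $\|g\|^4\le\langle g,u-w^*\rangle\,g^\top Ag$. So we may take $\gamma=1/(2(1-c))>1/2$.

Conversely, let $c<1/2$ and $B\ge\max\{2,1/(1-2c)\}$. Put $g=2/\eta_{\max}$, and define $\psi$ on $\mathbb R$ by $\psi(0)=0$ and $\psi'(w)=\min\{g,Lw_+\}$. Then $\psi'(1)=g$, and
$$\psi(1)-\psi(-1)=g(1-1/B)\ge2cg=c\eta_{\max}g^2 .$$
So the first trial is accepted, and $\psi$ sends $1$ to $-1$. It leaves $-1$ fixed. Give a single client the batch losses $\psi(w)$ and $\psi(-w)$. Both server rules then use rate $1$. Starting from $w_0=1$, every order of the batches gives $|w_t|=1$, whereas the only minimizer is $0$. ∎

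### E.2 Proof of Theorem 5

For part 1, convexity gives
$$\langle g,u-w^*\rangle\ge\varphi(0)-\inf\varphi\ge\gamma\eta\|g\|^2 .$$
Now apply (6) and Appendix A.

For part 2, we use the extension theorem of Azagra and Mudarra (2017). Let values $h(x)$ and vectors $V(x)$ be prescribed on an arbitrary subset of a Hilbert space. They extend to a convex function with Lipschitz gradient $\nabla h=V$ if, for some $M>0$ and all $x,y$ in the subset,
$$h(x)-h(y)-\langle V(y),x-y\rangle\ge\frac{\|V(x)-V(y)\|^2}{2M}.\tag{10}$$

Fix a profile $\varphi$, and let $\gamma'$ be its ratio in the definition of depth. Put
$$G=|\varphi'(0)|^{1/2},\qquad \ell=G\,\eta(\varphi),\qquad \psi(t)=\varphi(t/G).$$
Then $\psi'(0)=-G$ and $\psi(0)-\inf\psi=\gamma'G\ell$.

**Claim.** Let $e,e'$ be orthonormal, and let $u=-be-b'e'$ with $b'\ge b>\gamma'\ell$. There is a smooth convex loss, minimized at $0$, on which the line search moves $u$ to $u+\ell e$.

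To prove this, put $\kappa(t)=\psi'(t)+G\ge0$. At $u+te$, for $t\ge0$, prescribe the value $\psi(t)$ and the gradient $\psi'(t)e-\kappa(t)e'$. At $0$, prescribe gradient $0$ and a value $m$ with
$$\psi(0)-Gb<m<\inf\psi .$$
Let $\Lambda$ be a Lipschitz constant of $\psi'$. Extending $\psi$ linearly to the left, we may use the usual inequalities for smooth convex functions on $\mathbb R$. There are three cases of (10).

- For two points of the ray, the left side is at least $(\psi'(t)-\psi'(t'))^2/(2\Lambda)$. The squared gradient difference is $2(\psi'(t)-\psi'(t'))^2$.
- For $x=u+te$ and $y=0$, the left side is at least $(\inf\psi-m)+\psi'(t)^2/(2\Lambda)$. The squared gradient is at most $2G^2+3\psi'(t)^2$.
- For $x=0$ and $y=u+te$, the left side equals
$$[m-\psi(0)+Gb]+[\psi(0)-\psi(t)+t\psi'(t)]+\kappa(t)(b'-b).$$
This is at least a positive constant plus $\kappa(t)^2/(2\Lambda)$. The squared gradient is at most $2G^2+3\kappa(t)^2$.

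So (10) holds for large $M$. The extension is minimized at $0$ and has gradient $-Ge$ at $u$. Its profile at $u$ is $\varphi$, which proves the claim.

Suppose $\lambda>1+(2\gamma-1)/K$. Choose $\varphi$ so that the same inequality holds for $\gamma'$. Apply Lemma 4 with $\delta_k=\ell\in\mathbb R$ and with $\gamma'$ in place of $\gamma$. For large $H$, each step meets the hypothesis of the claim: property 3 gives a bounded $b>\gamma'\ell$, while $b'\to\infty$.

Give the resulting $K$ losses, in order, to client 1, and give their mirror images under $J$ to client 2. With one client per round, FedExpSLS uses rate $1$. Alternating the clients therefore produces the non-optimal cycle $z_0\leftrightarrow Jz_0$ for either method.

Finally, suppose $\gamma<1/2$ and $K\ge2$. Choose $\varphi$ with $\gamma'<1/2$. By the claim, one loss sends $(\ell/2,\ell)$ to $(-\ell/2,\ell)$, and its mirror image sends that point back. Give a single client these two losses, followed by $K-2$ zero losses. Its update at the non-optimal point $(\ell/2,\ell)$ is zero, so the iterates stay there for every server learning rate. ∎
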